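\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}

\title{MUSE Revisited: A Short Proof of Asymptotic Efficiency\\ after Winner Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the MUSE design of Xu, Qian and Gao (2025), which uses a pilot to divide a budget among two treatments and a control, selects a winner, and estimates its effect.
Its main guarantee is a central limit theorem with the variance of the Neyman allocation between the better treatment and the control.
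We give a self-contained proof of about one page.
Every term of the design objective is nonnegative, so the terms of the inferior treatment can be dropped at the minimizer, and neither uniform approximation of the objective nor martingale theory is needed.
The proof requires only finite variances and also covers larger pilots and unclipped allocations.
As a by-product, the same inequality sharpens the finite-sample rate for the allocation.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A dose-finding trial or an A/B/n test usually ends with two outputs: the treatment to deploy and an estimate of its effect.
\citet{xu2025muse} proposed a two-stage design, MUSE, that serves both by minimizing a single mean-squared error (MSE).
Their main theorem (Theorem~4.1 there) says that the resulting estimator is asymptotically as precise as if the better treatment and all variances had been known in advance.
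This paper gives a simpler proof of that theorem.

The only earlier proof we know is the original one \citep[Sections~C.2 and~C.3]{xu2025muse}.
We keep its plan of showing first that the allocation converges and then that the estimator is asymptotically normal, and depart from it in three respects.
\begin{enumerate}
\item Uniform approximation vs.\ \textbf{One-sided bounds}.
The original proof bounds nine error terms uniformly over an expanding domain, using concentration of the sample variances, and then applies a strong convexity estimate.
We use a lower bound at the minimizer, an upper bound at a fixed competitor, and a sum-of-squares identity.

\item Martingale limit theory vs.\ \textbf{Sums of i.i.d.\ variables}.
The original proof verifies a Lindeberg condition for six stagewise means and then pools the stages.
We compare two pooled means directly with i.i.d.\ sums of deterministic length.

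\item Rates vs.\ \textbf{Limits}.
The original proof tracks the pilot size and the clipping level against Gaussian tails, in the allocation and again in the bias correction.
Our proof of the theorem uses no rate of convergence.
\end{enumerate}

The difficulty is that the limiting allocation gives the inferior treatment a share of zero, and the objective divides by the number of units on that treatment.
However, the objective is a nonnegative combination of conditional variances and a selection error.
Discarding the terms that correspond to selecting the inferior treatment gives, at \emph{every} allocation,
\begin{align*}
\text{MUSE objective}\ \ge\ (1-o(1))\cdot\text{Variance of the better treatment's effect estimate}.
\end{align*}
The reverse inequality is needed only at fixed allocations away from the boundary, where it is immediate.

\vspace{0.3cm}
\noindent\textbf{Contributions}.
\begin{itemize}
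\item We prove the main theorem of \citet{xu2025muse} in full, with and without bias correction, and under weaker assumptions (Theorem~\ref{theo:clt}). The limit theory it rests on is the strong law of large numbers and the central limit theorem for i.i.d.\ variables.
\item We use the same bounds to improve their allocation rate from $T^{-1/14}$ to $T^{-1/7}$ under their tuning (Proposition~\ref{prop:rate}). The proof of the theorem does not depend on this result.
\end{itemize}

\vspace{0.3cm}
\noindent\textbf{Organization}.
Section~\ref{sec:formulation} sets up the model and reviews earlier work, and Section~\ref{sec:design} recalls the design.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{appe:example} shows why the pilot must grow, and Appendix~\ref{appe:proof} contains the complete proofs.

\section{Problem formulation}\label{sec:formulation}

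\subsection{Model}

There are $T$ units and three arms: a control $w=0$ and treatments $w=1,2$.
The potential outcomes $(Y_i(0),Y_i(1),Y_i(2))$ are i.i.d.\ across units, with a law that does not depend on $T$, and a unit assigned to arm $w$ reveals $Y_i(w)$.
Write
\[
\mu_w:=\EE[Y(w)],\qquad \sigma_w^2:=\var(Y(w))\in(0,\infty),\qquad \tau_w:=\mu_w-\mu_0,\qquad \Delta:=\mu_2-\mu_1 .
\]
We assume $\Delta\ne0$, so that the better treatment $w_{\max}:=\arg\max_{w\in\{1,2\}}\tau_w$ is well defined. The other treatment is $w_{\mathrm{sub}}$.
The outcomes need not be Gaussian.

\subsection{Neyman benchmark}

If the arms receive fixed shares $p=(p_0,p_1,p_2)$ of the budget, the difference-in-means estimator of $\tau_{w_{\max}}$ has variance $\calR(p)/T$, where
\[
\calR(p):=\frac{\sigma_0^2}{p_0}+\frac{\sigma_{w_{\max}}^2}{p_{w_{\max}}}.
\]
With $S:=\sigma_0+\sigma_{w_{\max}}$, the Neyman allocation is
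\[
p_0^*:=\sigma_0/S,\qquad p^*_{w_{\mathrm{sub}}}:=0,\qquad p^*_{w_{\max}}:=\sigma_{w_{\max}}/S,
\]
and it satisfies $\calR(p^*)=S^2$.

\subsection{Literature}

The benchmark goes back to \citet{neyman1934}.
\citet{hahn2011} showed that, with a single treatment, a two-stage design attains it asymptotically.
\citet{zhao2023} studied adaptive Neyman allocation through its competitive ratio, and \citet{cai2024} examined the loss of efficiency when the pilot size stays fixed.
The closest work is \citet{xu2025muse}, to whom the design, the objective and its decomposition into variances and a selection error, and the limit theorem are all due.
Their allocation has no closed form, so its convergence has to be extracted from the minimization.

A second line of work derives the behavior of estimators from that of the allocation.
\citet{melfi2000} transfer consistency and asymptotic normality from i.i.d.\ samples to adaptive ones, and \citet{yagouti2026} treat sequential rules that track a given target in which some shares may vanish.
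We borrow two devices from this tradition.
One is to read the outcomes of each arm from its own i.i.d.\ sequence \citep[see also][Chapter~4]{lattimore2020}.
The other, due to \citet{anscombe1952} and \citet{renyi1957}, is to replace a sum of random length by one of deterministic length.
Here the length is fixed by the pilot, so a variance computation replaces the usual maximal inequality.

Our analytic ingredients are also classical.
The bound $0\le h\le1$ used below is a known property of Mills' ratio \citep{sampford1953}.
Pairing a lower bound along all sequences with an upper bound along a chosen one is the idea of epi-convergence \citep[Chapter~7]{rockafellar1998}.
The sum-of-squares form of the excess Neyman variance is standard, and appears for instance in \citet[Appendix~B.3]{lin2026}.
What we add is the observation that together they settle the MUSE theorem.
We prove each of them in the form needed.

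\section{Experiment design}\label{sec:design}

\subsection{Design objective}

A pilot assigns a deterministic number $m_w\ge2$ of units to arm $w$.
Put $m:=(m_0,m_1,m_2)$, $T_0:=m_0+m_1+m_2$ and $T_1:=T-T_0$.
Let $\hat\sigma_w^2$ be the unbiased pilot sample variances, and let $\hat\Delta$ be the pilot mean of arm~2 minus that of arm~1.
For candidate totals $N=(N_0,N_1,N_2)\in(0,\infty)^3$, which count both stages, define the following functions of $N$:
\[
v_w:=\frac{\hat\sigma_w^2}{N_w},\qquad V:=v_1+v_2,\qquad z:=\frac{\hat\Delta}{\sqrt V},\qquad z_1:=-z,\qquad z_2:=z .
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
\[
\lambda(x):=\frac{\phi(x)}{\Phi(x)},\qquad h(x):=\lambda(x)\bigl(x+\lambda(x)\bigr).
\]
The MUSE objective and bias correction are
\begin{align}\label{eq:objective}
\hat E(N):=v_0+\sum_{w=1}^2 v_w\Phi(z_w)\Bigl[1-\frac{v_w}{V}\,h(z_w)\Bigr]+\hat\Delta^2\,\Phi(-|z|),
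\qquad
\hat b_w(N):=\frac{v_w}{\sqrt V}\,\lambda(z_w).
\end{align}
Multiplying out with $\Phi(x)h(x)=x\phi(x)+\phi(x)^2/\Phi(x)$ turns $\hat E$, term by term, into Eq.~(13) of \citet{xu2025muse}, and $\hat b_w$ is the plug-in version of their Eq.~(10).
They derive these expressions as an MSE and a conditional bias under Gaussian outcomes; we use them only as definitions.
Any convention may be used if $V=0$, an event whose probability vanishes as the pilot grows.

\subsection{Adaptive design}

Given a clipping level $\delta_T\ge0$, let
\[
\calP_T:=\bigl\{p\in[\delta_T,1-2\delta_T]^3:\ p_0+p_1+p_2=1\bigr\}.
\]
We also allow the \emph{integer version} of $\calP_T$, which keeps only the points with $T_1p\in\mathbb Z^3$.
After the pilot, the design proceeds as follows.
\begin{enumerate}
\item Allocation. Choose $\hat p_T\in\arg\min_{p\in\calP_T}\hat E(m+T_1p)$. Round each coordinate of $T_1\hat p_T$ up or down to obtain counts $n=(n_0,n_1,n_2)$ with sum $T_1$. Both choices are measurable functions of the pilot. Assign $n_w$ new units to arm $w$, so that the realized totals are $\hat N:=m+n$.
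\item Selection and estimation. Let $\hat\mu_w$ be the mean of all $\hat N_w$ outcomes on arm $w$, and select $\hat w_{\max}\in\arg\max_{w\in\{1,2\}}\hat\mu_w$, with any rule for ties. For $w=\hat w_{\max}$, report $\hat\tau_w:=\hat\mu_w-\hat\mu_0$ or its debiased version $\hat\tau_w^{\mathrm{db}}:=\hat\tau_w-\hat b_w(\hat N)$.
\end{enumerate}

\section{Theory}\label{sec:theory}

Section~\ref{sec:asymptotic} states the limit theorem and outlines its proof. Section~\ref{sec:nonasymptotic} records the finite-sample by-product.

\subsection{Asymptotic result}\label{sec:asymptotic}

\begin{theorem}\label{theo:clt}
Suppose that $\min_w m_w\to\infty$, $T_0/T\to0$ and $\delta_T\to0$ as $T\to\infty$.
Then, for either version of $\calP_T$, we have $\hat p_T\to p^*$ in probability and
\begin{align}\label{eq:clt}
\sqrt T\bigl(\hat\tau_{\hat w_{\max}}-\tau_{w_{\max}}\bigr)\xrightarrow{d}\calN\bigl(0,(\sigma_0+\sigma_{w_{\max}})^2\bigr).
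\end{align}
The same limit holds with $\hat\tau^{\mathrm{db}}_{\hat w_{\max}}$ in place of $\hat\tau_{\hat w_{\max}}$.
\end{theorem}

The theorem of \citet{xu2025muse} is the case $T_0=O(\sqrt T)$ and $\delta_T=\frac12t^{-\alpha}$ with $\alpha\in(0,\frac12)$, whether their $t$ is read as $T$, $T_0$ or $T_1$.
The conditions $\Delta\neq0$ and $\min_w m_w\to\infty$ are implicit in their statement and used in their proof, which takes $\Delta>0$ and $m_w=T_0/3\to\infty$.
Without the first, $w_{\max}$ is undefined; without the second, the conclusion can fail (Example~\ref{exam:pilot}).
Their fourth-moment condition is not needed.
The integer version with $\delta_T=1/T_1$ is their Algorithm~1, which the clipping condition of the original theorem leaves out.

The proof has four steps, of which the first three are deterministic once the strong law has been applied.
Step~1 observes that the brackets in \eqref{eq:objective} lie in $[0,1]$, which traps $\hat E$ between two simple expressions.
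Step~2 compares the minimizer with a fixed allocation and concludes that it converges to $p^*$.
Step~3 notes that the selection is eventually correct and that the bias correction is $o(T^{-1/2})$.
Step~4 applies the classical central limit theorem to the two arms that remain.
The full argument is in Appendix~\ref{appe:proof:clt}.

\subsection{Nonasymptotic result}\label{sec:nonasymptotic}

\begin{proposition}\label{prop:rate}
Suppose that the outcomes have finite fourth moments, $m_0=m_1=m_2=\lceil T^\beta/3\rceil$ with $\beta\in(0,1)$, and $\delta_T\to0$. Let $\hat p_T$ be computed without the integer restriction.
There is a constant $C$, depending only on the outcome laws, $\beta$ and the sequence $(\delta_T)$, such that for each $\varepsilon\in(0,1)$ and each $T\ge C\varepsilon^{-1/\beta}$, with probability at least $1-\varepsilon$,
\[
\|\hat p_T-p^*\|_2\le C\Bigl(\frac1{\sqrt{\varepsilon T_0}}+\delta_T+\frac{T_0}{T}\Bigr).
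\]
\end{proposition}

For $\beta=4/7$ and $\delta_T=\frac12T_0^{-1/4}$, \citet[Proposition~1]{xu2025muse} obtain the rate $T^{-1/14}$, and they list its improvement as a future direction.
Proposition~\ref{prop:rate} gives $T^{-1/7}$, which is the exact order for this tuning because the inferior treatment's share is at least $\delta_T$.
With $\beta=2/3$ and no clipping, it gives $T^{-1/3}$.
The proof, in Appendix~\ref{appe:proof:rate}, repeats Step~2 with a better competitor.

\section{Discussion}\label{sec:discussion}

The efficiency of MUSE depends on little of its objective.
Any criterion that satisfies the two bounds \eqref{eq:sandwich} below, with some function $\rho(z)\to0$, obeys Theorem~\ref{theo:clt} by the same proof.
Two questions lie outside this argument.
\begin{itemize}
\item Near ties. Like the original theorem, ours holds for a fixed gap $\Delta\neq0$. When the gap is of order $T_0^{-1/2}$ or smaller, the pilot no longer identifies the better treatment reliably, and a different analysis is required.
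\item Large pilots. If $T_0$ is proportional to $T$ and split evenly, the inferior treatment keeps a positive share of the budget. The natural benchmark is then a constrained Neyman allocation.
\end{itemize}

\appendix

\section{Additional example}\label{appe:example}

\begin{example}[The pilot must grow]\label{exam:pilot}
Take Gaussian outcomes, $\Delta>0$, a fixed $m$, and $\delta_T=\frac12T^{-\alpha}$ with $\alpha\in(0,\frac12)$.
Realize the experiments as in Appendix~\ref{appe:proof:clt}.
The pilot then does not depend on $T$, and the event $A=\{\hat\Delta<0\}$ has positive probability.
On $A$, clipping forces $z\to-\infty$ uniformly over the feasible allocations.
Steps~1 and~2 therefore apply with the treatments exchanged and $\hat\sigma_w$ in place of $\sigma_w$, and give $\hat N_2/T\to0$.
Yet every $\hat N_w\to\infty$, so treatment~2 is eventually selected.
Given the pilot, $\sqrt T(\hat\tau_2-\tau_2)$ is Gaussian with variance at least $T\sigma_2^2n_2/\hat N_2^2$, which diverges on $A$, and the bias correction only shifts its mean.
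Hence the left side of \eqref{eq:clt} is not tight, with or without debiasing.
\end{example}

\section{Proof}\label{appe:proof}

The design is symmetric in the two treatments, so we assume $\Delta>0$. Then $S=\sigma_0+\sigma_2$ and $p^*=(\sigma_0,0,\sigma_2)/S$.

\subsection{Proof of Theorem~\ref{theo:clt}}\label{appe:proof:clt}

\begin{proof}
Take independent variables $X_{w,i}$, for $w\in\{0,1,2\}$ and $i\ge1$, with $X_{w,i}$ distributed as $Y(w)$.
For every $T$, give the $i$th unit assigned to arm $w$ the outcome $X_{w,i}$.
This preserves the law of the experiment, because the pilot reads the first $m_w$ entries of each sequence and the remaining entries are independent of it.

By the strong law, almost surely the running mean and sample variance of each sequence converge to $\mu_w$ and $\sigma_w^2$.
In Steps 1--3 we fix such a realization and take $T$ large.
Since every $m_w\to\infty$, we have $\hat\Delta\to\Delta>0$, $\hat\sigma_w\to\sigma_w$ and $V(m)\to0$. As $V$ is nonincreasing in each coordinate,
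\begin{align}\label{eq:z}
z(N)\ge z(m)\to\infty\qquad\text{for all totals $N\ge m$ (coordinatewise).}
\end{align}

\medskip\noindent\textbf{Step 1: Two bounds on the objective.}
For a standard normal $Z$, integration gives $\EE[Z\mid Z<x]=-\lambda(x)$ and $\EE[Z^2\mid Z<x]=1-x\lambda(x)$. Thus
\[
x+\lambda(x)=\EE[x-Z\mid Z<x]\ge0,\qquad 1-h(x)=\var(Z\mid Z<x)\ge0 .
\]
So $0\le h\le1$, and both brackets in \eqref{eq:objective} lie in $[0,1]$. Let $z>0$.
For a lower bound, keep only $v_0$ and the term $w=2$, which is at least $v_2\Phi(z)(1-h(z))\ge v_2(1-\Phi(-z)-h(z))$.
For an upper bound, replace both brackets and $\Phi(z)$ by $1$, and use $v_1\le V$ and $\hat\Delta^2=Vz^2$.
This gives
\begin{align}\label{eq:sandwich}
v_0+\bigl(1-\rho(z)\bigr)v_2\ \le\ \hat E\ \le\ v_0+v_2+\rho(z)V,
\qquad \rho(z):=h(z)+(1+z^2)\Phi(-z).
\end{align}
Since $\lambda(z)\le2\phi(z)$ and $\Phi(-z)\le e^{-z^2/2}$, both $\lambda(z)$ and $\rho(z)$ tend to $0$ as $z\to\infty$.

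\medskip\noindent\textbf{Step 2: The allocation converges.}
Let $\hat q:=(m+T_1\hat p_T)/T$, a probability vector with positive coordinates.
Fix any probability vector $p$ with positive coordinates.
As $\delta_T\to0$ and $T_1\to\infty$, there are $p_T\in\calP_T$ with $p_T\to p$.
At the totals $m+T_1p_T$ we have $Tv_w\to\sigma_w^2/p_w$, because $T_0/T\to0$; in particular $TV$ is bounded there.
Apply the lower bound in \eqref{eq:sandwich} at $\hat p_T$ and the upper bound at $p_T$. By \eqref{eq:z} and $\hat\sigma_w\to\sigma_w$,
\[
(1-o(1))\,\calR(\hat q)\ \le\ T\hat E(m+T_1\hat p_T)\ \le\ T\hat E(m+T_1p_T)\ \le\ \calR(p)+o(1).
\]
Letting $T\to\infty$ and then $p\to p^*$ yields $\limsup_T\calR(\hat q)\le S^2$.
Expanding the squares, we also have
\[
\|\hat q-p^*\|_2^2\ \le\ \sum_{w=0}^2\frac{(\hat q_w-p_w^*)^2}{\hat q_w}
\ =\ \sum_{w=0}^2\frac{(p_w^*)^2}{\hat q_w}-1\ =\ \frac{\calR(\hat q)}{S^2}-1 .
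\]
Hence $\hat q\to p^*$. Both $\hat p_T$ and $\hat N/T$ are within $O(T_0/T)$ of $\hat q$, so they converge to $p^*$ too.

\medskip\noindent\textbf{Step 3: Selection and debiasing are negligible.}
Since $\hat N_w\ge m_w\to\infty$, we have $\hat\mu_w\to\mu_w$, so $\hat w_{\max}=2$ for all large $T$.
At the totals $\hat N$ we have $Tv_2\to\sigma_2^2/p_2^*$ by Step~2. Using $v_2\le V$ and \eqref{eq:z},
\begin{align}\label{eq:bias}
0\le\sqrt T\,\hat b_2(\hat N)\le\sqrt{Tv_2}\;\lambda(z)\to0 .
\end{align}
Steps 2 and 3 hold almost surely, so for both estimators it remains to prove $\sqrt T(\hat\tau_2-\tau_2)\xrightarrow{d}\calN(0,S^2)$.

\medskip\noindent\textbf{Step 4: Asymptotic normality.}
For $w\in\{0,2\}$, put $U_w(k):=\sum_{i\le k}(X_{w,i}-\mu_w)$ and $k_w:=\lceil p_w^*T\rceil$.
For large $T$, both $k_w$ and $\hat N_w$ are at least $m_w$.
Given the pilot, $\hat N_w$ is fixed, and $U_w(\hat N_w)-U_w(k_w)$ is, up to sign, a sum of $|\hat N_w-k_w|$ independent centered entries from outside the pilot. Therefore
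\[
\frac1T\,\EE\Bigl[\bigl(U_w(\hat N_w)-U_w(k_w)\bigr)^2\Bigr]=\sigma_w^2\,\EE\Bigl|\frac{\hat N_w-k_w}{T}\Bigr|\to0
\]
by Step~2 and bounded convergence. Since $T/\hat N_w\to1/p_w^*$ and $U_w(k_w)/\sqrt T$ is centered with bounded variance,
\[
\sqrt T(\hat\mu_w-\mu_w)=\frac{T}{\hat N_w}\cdot\frac{U_w(\hat N_w)}{\sqrt T}=\frac{U_w(k_w)}{p_w^*\sqrt T}+o_P(1).
\]
The leading terms for $w=0$ and $w=2$ are independent, and by the classical central limit theorem they converge in law to $\calN(0,\sigma_w^2/p_w^*)$.
Their difference converges to a centered normal law with variance $\calR(p^*)=S^2$.
\end{proof}

\begin{remark}
In their appendix, \citet{xu2025muse} write the bias correction with the post-pilot counts $n$ in place of the totals $\hat N$.
Under their clipping, $n_w\ge\delta_TT_1-1\to\infty$, so $z(n)\to\infty$. As $n_2/T\to p_2^*$, the bound \eqref{eq:bias}, and hence the theorem, holds for that variant as well.
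\end{remark}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{appe:proof:rate}

\begin{proof}
Implied constants below depend on neither $T$ nor $\varepsilon$.
The estimators $\hat\Delta,\hat\sigma_0^2,\hat\sigma_1^2,\hat\sigma_2^2$ are unbiased and have variances $O(1/T_0)$.
By Chebyshev's inequality, with probability at least $1-\varepsilon$ all four errors are $O((\varepsilon T_0)^{-1/2})$. We work on this event.
Since $\varepsilon T_0\ge C^\beta$, each estimate is within a factor of two of its target once $C$ is large.
For all $N\ge m$ we then have $V=O(1)$, $z>0$ and $z^2\ge cT^\beta$, with a constant $c>0$.
The tail bounds in Step~1 give $\rho(z)=O(e^{-z^2/4})$, so \eqref{eq:sandwich} implies
\begin{align}\label{eq:approx}
T\hat E(Tq)=\hat\calR(q)+O(T^{-2})\quad\text{whenever }Tq\ge m,
\qquad \hat\calR(q):=\frac{\hat\sigma_0^2}{q_0}+\frac{\hat\sigma_2^2}{q_2}.
\end{align}

The feasible shares $q=(m+T_1p)/T$, with $p\in\calP_T$, are exactly the probability vectors whose coordinates are all at least $\eta:=(m_1+\delta_TT_1)/T$.
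Put
\[
\kappa:=\frac{\hat\sigma_0+\hat\sigma_2}{1-\eta},\qquad q^\circ:=\Bigl(\frac{\hat\sigma_0}{\kappa},\ \eta,\ \frac{\hat\sigma_2}{\kappa}\Bigr).
\]
As $\eta\le\delta_T+T_0/T\to0$ and $T\ge C$, the vector $q^\circ$ is feasible once $C$ is large.
Let $\hat q:=(m+T_1\hat p_T)/T$. Expanding the squares, and then using \eqref{eq:approx} and the minimality of $\hat p_T$, we get
\[
\sum_{w\in\{0,2\}}\frac{(\hat q_w-q_w^\circ)^2}{\hat q_w}+(\hat q_1-\eta)
=\frac{\hat\calR(\hat q)-\hat\calR(q^\circ)}{\kappa^2}\le O(T^{-2}).
\]
All three terms on the left are nonnegative, so $\|\hat q-q^\circ\|_2=O(1/T)$.
Moreover, $\|q^\circ-p^*\|_2=O((\varepsilon T_0)^{-1/2}+\eta)$ and $\|\hat p_T-\hat q\|_2=O(T_0/T)$.
The triangle inequality completes the proof.
\end{proof}

\end{document}
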